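\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem*{IDassumption}{Assumption ID}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\plim}{\operatorname*{plim}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ml}{M_{\lambda^0}}
\newcommand{\Mf}{M_{f^0}}
\newcommand{\Hs}{H^{\rm str}}
\newcommand{\Hw}{H^{\rm weak}}

\begin{document}

\title{\bf A Short Proof of the Limit Theorem for Random Coefficients Logit Demand Models with Interactive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
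\maketitle

\begin{abstract}
\noindent
Moon, Shum and Weidner (2018) add interactive fixed effects to the demand model of Berry, Levinsohn and Pakes (1995). They show that their least squares-minimum distance (LS-MD) estimator is asymptotically normal, with three incidental parameter biases. Their argument relies on an eigenvalue perturbation series and on limit theorems from two other papers. We give a short proof that uses neither. One comparison of two projections gives consistency and a rate, an exact block matrix identity linearizes the normal equations, and one variance bound for quadratic forms yields all three biases. We obtain the full theorem, with predetermined regressors, heteroscedasticity and overidentification, and we need four moments instead of more than eight.
\end{abstract}

\section{Introduction}

In the demand model of Berry, Levinsohn and Pakes (1995) (hereafter BLP), market shares are inverted to recover mean utilities, which are linear in observed and unobserved product characteristics. Moon, Shum and Weidner (2018) (hereafter MSW) give the unobserved characteristic a factor structure that may be correlated with prices and instruments. To estimate this model they propose the \emph{least squares-minimum distance (LS-MD)} method, which is related to the procedure of Chernozhukov and Hansen (2006). Their main result, Theorem~5.2 in their paper, gives the limiting distribution of the estimator when the numbers of products and markets grow at the same rate.

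The proof in MSW has several layers. They establish consistency, and then refine that argument to get a preliminary rate. Next they import an expansion of the profile least squares objective from Moon and Weidner (2015, 2017), which rests on the perturbation theory of linear operators (Kato 1980). They solve separately for the two groups of parameters and reassemble the solutions by partitioned matrix algebra. Finally, they import the limiting distribution of the score from the same two papers.

Our proof is self-contained, and it shortens this route in four places. First, the estimator must fit at least as well as a regression that uses the true factors. By Pythagoras' theorem this is an inequality between two projections of one matrix, and it gives consistency and the rate together. Second, we never expand an eigenvalue, an eigenvector or the least squares objective. The fitted factor matrix has low rank and is orthogonal to its residual. Written in blocks, these facts form an exact identity, and substituting the identity into itself once gives the expansion we need. Third, the score is a martingale plus quadratic forms in the errors, and a single variance bound replaces each form by its mean. Fourth, the whole estimator nearly minimizes one linear GMM criterion, so both groups of parameters are handled at once. Beyond elementary linear algebra and probability, we quote only the Eckart--Young theorem and the martingale central limit theorem.

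Several ingredients are due to others. Comparing the fit with the fit at the true factors is the consistency strategy of Bai (2009), Moon and Weidner (2015, 2017) and MSW. The use of spectral norm bounds, the form of the score and the split of the regressors into strictly and weakly exogenous parts come from Moon and Weidner and from MSW. The second order formula for the residual is also known. Moon and Weidner derive it from the perturbation series. Vu, Chunikhina and Raich (2021, Theorem~2) derive it from block expansions of singular subspaces, which go back to Stewart (1973). Their remainder is cubic in the Frobenius norm of the perturbation, for a fixed matrix, whereas large panels call for a dimension-free bound in the spectral norm. Our contribution at this step is the short derivation of such a bound. The closing comparison with the minimizer of a linearized criterion is the device of Pakes and Pollard (1989).

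We know of no earlier proof of the theorem other than the one in MSW. For the linear model, the main alternative to the perturbation series is the analysis of the eigenvector equations in Bai (2009), on which recent work such as Gong and Kim (2026) continues to build. That analysis allows dependent errors, but it assumes eighth moments and strictly exogenous regressors, and it has no minimum distance step.

Section~2 sets out the model. Section~3 records a short identification argument, which is not needed later. Section~4 defines the estimator, Section~5 states the asymptotic results, and Section~6 concludes. The appendix contains the remaining formulas and assumptions, and all proofs. Theorems and assumptions are numbered as in MSW.

\subsection*{Notation}

For matrices of equal size, $\langle A,B\rangle=\Tr(A'B)$. The Frobenius norm is $\|A\|_F$ and the spectral norm is $\|A\|$. We often use $\|A\|_F\le\sqrt{{\rm rank}(A)}\,\|A\|$ and $|\langle A,B\rangle|\le{\rm rank}(A)\,\|A\|\,\|B\|$. The orthogonal projector onto the columns of $A$ is $P_A$, and $M_A=I-P_A$. The operator $\vc$ stacks columns. For a random $Y\ge0$, the symbols $O_p(Y)$ and $o_p(Y)$ denote terms bounded in norm by $O_p(1)Y$ and $o_p(1)Y$. The abbreviation ``wpa1'' means with probability approaching one. With $J$ products and $T$ markets, we write
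\[
  n=\sqrt{JT}.
\]

\section{Model}

Product $j$ in market $t$ has characteristics $X_{jt}\in\R^K$, mean utility $\delta_{jt}$ and market share
\[
  s_{jt}=\int\frac{\exp(\delta_{jt}+X_{jt}'\nu)}{1+\sum_{l=1}^J\exp(\delta_{lt}+X_{lt}'\nu)}\,dG_\alpha(\nu),
\]
where the taste distribution $G_\alpha$ is indexed by $\alpha\in\cB_\alpha\subset\R^L$. Like MSW, we maintain that these equations can be solved uniquely for the mean utilities. The solution at the observed shares is the $J\times T$ matrix $\delta(\alpha)$. At the true parameters, which carry a superscript zero,
\begin{equation}\label{model}
  \delta(\alpha^0)=\beta^0\cdot X+\Gamma^0+e,\qquad \Gamma^0=\lambda^0f^{0\prime}.
\end{equation}
Here $\beta\cdot X=\sum_k\beta_kX_k$, and the regressors $X_k$ and the error $e$ are $J\times T$ matrices. The loadings $\lambda^0\in\R^{J\times R}$ and factors $f^0\in\R^{T\times R}$ are non-random, and $R$ is known and fixed.

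There are also $J\times T$ matrices of instruments $Z_1,\ldots,Z_M$, with $M\ge L$. We list regressors and instruments together as
\[
  (H_1,\ldots,H_{K+M})=(X_1,\ldots,X_K,Z_1,\ldots,Z_M).
\]
Let $h=(x,z)$ be the matrix with columns $\vc H_k$, and let $\varepsilon=\vc e$. On the space of $J\times T$ matrices, let $\cP$ be the orthogonal projection onto the span of the $H_k$. For $\theta=(\alpha',\beta')'$ put
\[
  \Delta_\theta=\delta(\alpha)-\delta(\alpha^0)-(\beta-\beta^0)\cdot X .
\]
The vector $\vc\Delta_\theta$ is called $\Delta\xi_{\alpha,\beta}$ in MSW.

\section{Identification}

In this section $J$ and $T$ are fixed. Let $\cP_0$ be the population version of $\cP$. It projects onto the non-random linear combinations of the $H_k$ in the inner product $\E\langle\cdot,\cdot\rangle$.

\begin{IDassumption}\leavevmode
\begin{itemize}
\item[(i)] The entries of $\delta(\alpha)$ and of the $H_k$ have finite second moments.
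\item[(ii)] $\E\,e=0$ and $\E\langle H_k,e\rangle=0$ for all $k$.
\item[(iii)] $\E\|\cP_0\Delta_\theta\|_F^2>\E\|P_{(\lambda,\lambda^0)}\Delta_\theta\|_F^2$ for all $\theta\ne\theta^0$ and $\lambda\in\R^{J\times R}$.
\end{itemize}
\end{IDassumption}

These conditions follow from Assumption~ID in MSW, and (iii) is their relevance condition.

\begin{theorem}[\bf Identification]\label{th:id}
Let Assumption ID hold. Suppose that parameters $(\theta,\lambda f')$ and a distribution of $(e,X,Z)$ satisfying ID(ii) generate the true distribution of $(s,X,Z)$. Then these parameters and this distribution are the true ones.\footnote{MSW do not explicitly impose moment conditions on the rival distribution. Some restriction must be understood, since otherwise a change in $\beta$ could be absorbed into $e$.}
\end{theorem}

\section{LS-MD Estimator}

For given $\alpha$, consider the least squares problem
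\begin{equation}\label{LS}
  \min_{\beta,\gamma,\lambda,f}\ \big\|\delta(\alpha)-\beta\cdot X-\gamma\cdot Z-\lambda f'\big\|_F^2
\end{equation}
over $\beta\in\R^K$, $\gamma\in\R^M$, $\lambda\in\R^{J\times R}$ and $f\in\R^{T\times R}$. We call a solution a \emph{long fit} at $\alpha$. A solution under the restriction $\gamma=0$ is a \emph{short fit} at $\alpha$.

\medskip\noindent
{\bf Definition:} given a positive definite $M\times M$ matrix $W_{JT}$, the LS-MD estimator $\widehat\theta=(\widehat\alpha',\widehat\beta')'$ of MSW is computed as follows.
\begin{itemize}
\item[] Step 1: for each $\alpha$, let $\tilde\gamma_\alpha$ be the coefficient on $Z$ in a long fit at $\alpha$.
\item[] Step 2: let $\widehat\alpha$ minimize $\tilde\gamma_\alpha'W_{JT}\tilde\gamma_\alpha$ over $\cB_\alpha$.
\item[] Step 3: let $\widehat\beta$ be the coefficient on $X$ in a short fit at $\widehat\alpha$.
\end{itemize}
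As in MSW, the definition presumes that the minima are attained. The results hold for any measurable choice of minimizers.

MSW handle regressors that are correlated with $e$ by appending their coefficients $\beta^{\rm end}$ to $\alpha$ and subtracting $\beta^{\rm end}\cdot X^{\rm end}$ from $\delta(\alpha)$. Our proofs use $\delta(\cdot)$ only through \eqref{model} and the stated assumptions, so they cover that extension too.

\section{Consistency and Asymptotic Distribution}

The following is Assumption~1 of MSW in matrix notation.

\begin{assumption}[\bf Assumptions for Consistency]\label{A1}
For some $b>0$ and all $k$:
\begin{itemize}
\item[(i)] $\displaystyle\sup_{\alpha\in\cB_\alpha\setminus\{\alpha^0\}}\frac{\|\delta(\alpha)-\delta(\alpha^0)\|_F}{\|\alpha-\alpha^0\|}=O_p(n)$ and $\|H_k\|_F=O_p(n)$.
\item[(ii)] $\|e\|=O_p(\sqrt{\max(J,T)})$.
\item[(iii)] $\langle H_k,e\rangle=o_p(n^2)$.
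\item[(iv)] Wpa1, for all $v\in\R^{K+M}$ and $\lambda\in\R^{J\times R}$,
\[
  \|M_{(\lambda,\lambda^0)}(v\cdot H)\|_F^2\ge b\,n^2\|v\|^2 .
\]
\item[(v)] Wpa1, for all $\theta\in\cB_\alpha\times\R^K$ and $\lambda\in\R^{J\times R}$,
\[
  \|\cP\Delta_\theta\|_F^2-\|P_{(\lambda,\lambda^0)}\Delta_\theta\|_F^2\ge b\,n^2\|\theta-\theta^0\|^2 .
\]
\item[(vi)] $W_{JT}\to_pW>0$.
\end{itemize}
\end{assumption}

\begin{theorem}[\bf Consistency]\label{th:con}
Suppose Assumption~\ref{A1} holds and $\alpha^0\in\cB_\alpha$. Then, as $J,T\to\infty$,
\[
  \widehat\theta-\theta^0=O_p(\eta),\qquad\text{where}\quad
  \eta=\frac{\|\cP e\|_F+\sqrt{2R}\,\|e\|}{n}=o_p(1).
\]
\end{theorem}

Because the bound is explicit, it also supplies the preliminary rate for the limit theorem.

The limit theorem uses Assumptions~\ref{A2} to \ref{A4}, which are stated in Appendix~\ref{app:details} together with the definitions of $G$, $\cW$, $\Omega$ and $B_i$. They require strong factors, a local linear approximation of $\delta(\alpha)$ and independent errors, and they let regressors and instruments depend linearly on past errors. They are the assumptions of MSW, with moments of order $8+\epsilon$ reduced to order four and one non-degeneracy condition dropped.

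\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{A1} to \ref{A4} hold and $\alpha^0$ lies in the interior of $\cB_\alpha$. If $J,T\to\infty$ and $J/T\to\kappa^2$ with $0<\kappa<\infty$, then
\[
  \sqrt{JT}\,(\widehat\theta-\theta^0)\ \to_d\
  \mathcal N\Big(\kappa B_0+\kappa^{-1}B_1+\kappa B_2,\ \
  (G\cW G')^{-1}G\cW\Omega\cW G'(G\cW G')^{-1}\Big).
\]
\end{theorem}

The proof, given in the appendix, works with the normal equations of \eqref{LS}. These say that the residual is orthogonal to the included regressors, so the task is to describe the residual. Define
\begin{align}
  \Phi&=\lambda^0(\lambda^{0\prime}\lambda^0)^{-1}(f^{0\prime}f^0)^{-1}f^{0\prime},\nonumber\\
  Q(\Psi)&=\Ml\Psi\Mf\Psi'\Phi+\Phi\Psi'\Ml\Psi\Mf+\Ml\Psi\Phi'\Psi\Mf ,\label{defQ}
\end{align}
so that $\Phi'$ is the Moore--Penrose inverse of $\Gamma^0$. Removing $R$ principal components from $\Gamma^0+\Psi$ leaves $\Ml\Psi\Mf-Q(\Psi)$, up to a cubic remainder (Lemma~\ref{lem:res}). The normal equations are therefore asymptotically linear in the parameters, and their intercept is the score $S\in\R^{K+M}$ with entries
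\begin{equation}\label{defS}
  S_k=\frac1n\,\big\langle H_k,\ \Ml e\Mf-Q(e)\big\rangle .
\end{equation}
The bias $B_0$ arises because $\Mf$ pairs predetermined regressors with past errors. The biases $B_1$ and $B_2$ come from the means of the first two terms of $Q(e)$ (Lemma~\ref{lem:score}).

\section{Conclusion}

The limiting distribution of the LS-MD estimator follows from three properties of a least squares fit. It does at least as well as any fit that uses the true factors, its residual is orthogonal to what was fitted, and its factor component has rank at most $R$. Using these properties directly removes the need for a perturbation series. Only variances of quadratic forms and a Lyapunov condition remain to be checked, which is why four moments suffice. We have not revisited the estimation of the bias and variance, for which we refer to Theorem~5.3 of MSW under their assumptions.

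\appendix

\section{Details for Theorem~\ref{th:main}}\label{app:details}

\subsection{Formulas for Asymptotic Variance Terms}

Let $h^{\lambda f}=(x^{\lambda f},z^{\lambda f})$ have columns $\vc(\Ml H_k\Mf)$. Let $\Sigma=\E\,\varepsilon\varepsilon'$, and let $g$ be the $JT\times L$ matrix in Assumption~\ref{A4}(i) below. Define
\[
  V_{JT}=\frac{h^{\lambda f\prime}h^{\lambda f}}{n^2}=\begin{pmatrix}V_{xx}&V_{xz}\\V_{zx}&V_{zz}\end{pmatrix},\qquad
  G_{JT}=\frac{(g,x)'h^{\lambda f}}{n^2},\qquad
  \Omega_{JT}=\frac{h^{\lambda f\prime}\,\Sigma\,h^{\lambda f}}{n^2}.
\]
Let $\Xi$ consist of the last $M$ rows of $V_{JT}^{-1}$, and set
\begin{equation}\label{defW}
  \cW_{JT}=\begin{pmatrix}V_{xx}^{-1}&0\\0&0\end{pmatrix}+\Xi'\,W_{JT}\,\Xi .
\end{equation}
This is the weight matrix of MSW, because $\Xi=(n^{-2}z^{\lambda f\prime}M_{x^{\lambda f}}z^{\lambda f})^{-1}(-V_{zx}V_{xx}^{-1},\,I_M)$. The matrices $G$, $\Omega$ and $\cW$ are the probability limits of $G_{JT}$, $\Omega_{JT}$ and $\cW_{JT}$.

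\subsection{Formulas for Asymptotic Bias Terms}

For $i=0,1,2$ let $B_i=-(G\cW G')^{-1}G\cW\,b^{(i)}$, where $b^{(i)}\in\R^{K+M}$ has entries
\begin{align*}
  b^{(0)}_k&=\lim\ J^{-1}\Tr\big[P_{f^0}\,\E(H_k'e)\big],\\
  b^{(1)}_k&=\plim\ T^{-1}\Tr\big[\E(ee')\,\Ml H_k\Phi'\big],\\
  b^{(2)}_k&=\plim\ J^{-1}\Tr\big[\E(e'e)\,\Mf H_k'\Phi\big].
\end{align*}
Under Assumption~\ref{A4} the matrices $\E(ee')$ and $\E(e'e)$ are diagonal, and $b^{(i)}$ stacks the vectors $b^{(x,i)}$ and $b^{(z,i)}$ of MSW.

\subsection{Additional Assumptions for Asymptotic Distribution}

\begin{assumption}\label{A2}
$\lambda^{0\prime}\lambda^0/J$ and $f^{0\prime}f^0/T$ converge to positive definite matrices.
\end{assumption}

\begin{assumption}\label{A3}
The limits $G$, $\Omega$, $\cW$, $b^{(0)}$, $b^{(1)}$, $b^{(2)}$ exist, and $G\cW G'>0$.
\end{assumption}

\begin{assumption}\label{A4}\leavevmode
\begin{itemize}
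\item[(i)] $\vc[\delta(\alpha)-\delta(\alpha^0)]=-g(\alpha-\alpha^0)+r(\alpha)$, where $\|g\|_F=O_p(n)$ and, for each $c>0$,
\[
  \sup_{0<\sqrt J\|\alpha-\alpha^0\|<c}\ \frac{\|r(\alpha)\|}{n\|\alpha-\alpha^0\|}=o_p(1).
\]
\item[(ii)] The rows of $\lambda^0$ and $f^0$ are uniformly bounded.
\item[(iii)] The $e_{jt}$ are independent, with mean zero and uniformly bounded fourth moments.
\item[(iv)] $H_k=\Hs_k+\Hw_k$. The collection of all $\Hs_k$ is independent of $e$,\footnote{MSW phrase strict exogeneity in terms of the entries. As usual, we read this as independence of the two arrays.} and its entries have uniformly bounded fourth moments. For a fixed $\rho\in(0,1)$ and constants $|c_{k,j\tau}|\le\rho^\tau$,
\[
  \Hw_{k,jt}=\sum_{\tau=1}^{t-1}c_{k,j\tau}\,e_{j,t-\tau}.
\]
\end{itemize}
\end{assumption}

\section{Proofs}

We quote two classical results.

\emph{Best low-rank approximation} (Eckart and Young 1936; Mirsky 1960). If $\Gamma$ minimizes $\|Y-\Gamma\|_F$ among matrices of rank at most $R$, then $\Gamma$ consists of the $R$ leading terms of a singular value decomposition of $Y$. It also minimizes $\|Y-\Gamma\|$ among those matrices.

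\emph{Martingale central limit theorem} (Hall and Heyde 1980, Corollary~3.1 and the remarks after it, with the Cram\'er--Wold device). Let $(\zeta_i,\cF_i)$ be a martingale difference array of vectors of fixed dimension. If $\sum_i\E\|\zeta_i\|^4\to0$ and $\sum_i\E(\zeta_i\zeta_i'\mid\cF_{i-1})\to_p\Omega$ for a constant matrix $\Omega$, then $\sum_i\zeta_i\to_d\mathcal N(0,\Omega)$.

\subsection{Proof of Identification}

\begin{proof}[\bf Proof of Theorem~\ref{th:id}]
Put $D=\lambda f'-\Gamma^0$ and $P=P_{(\lambda,\lambda^0)}$. By invertibility, the rival distribution of $(e,X,Z)$ is the true distribution of $(e+\Delta_\theta-D,X,Z)$. The two sets of moment conditions give $D=\E\Delta_\theta$ and $\cP_0\Delta_\theta=\cP_0D$. Since $D=PD$, Jensen's inequality yields
\[
  \E\|\cP_0\Delta_\theta\|_F^2\le\|D\|_F^2=\|\E(P\Delta_\theta)\|_F^2\le\E\|P\Delta_\theta\|_F^2 .
\]
By ID(iii), $\theta=\theta^0$. Hence $\Delta_\theta=0$ and $D=0$.
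\end{proof}

\subsection{Proof of Consistency}

For a long or short fit $(\beta,\gamma,\lambda,f)$ at $\alpha$ we write
\begin{equation}\label{defU}
  v=\begin{pmatrix}\beta-\beta^0\\\gamma\end{pmatrix},\qquad
  U=\delta(\alpha)-\delta(\alpha^0)-v\cdot H=\Delta_\theta-\gamma\cdot Z,\qquad
  \Psi=e+U .
\end{equation}
By \eqref{model}, the residual of the fit is $E=\Gamma^0+\Psi-\lambda f'$.

\begin{lemma}\label{lem:rate}
Under Assumption~\ref{A1}, the following hold uniformly over $\alpha\in\cB_\alpha$.
\begin{itemize}
\item[(a)] Every long or short fit at $\alpha$ has $\|v\|=O_p(\eta+\|\alpha-\alpha^0\|)$.
\item[(b)] Every long fit at $\alpha$ has $\|\theta-\theta^0\|=O_p(\eta+\|\gamma\|)$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
Let $P=P_{(\lambda,\lambda^0)}$. Let $\cP_*$ project onto the span of the regressors included in the fit, so that $\cP_*=\cP$ for a long fit. We have $(I-P)E=(I-P)\Psi$. Also, using $(\lambda^0,f^0)$ and re-optimizing the coefficients would leave the residual $\Psi-\cP_*\Psi$. Thus $\|\Psi-P\Psi\|_F\le\|E\|_F\le\|\Psi-\cP_*\Psi\|_F$, and Pythagoras' theorem gives
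\begin{equation}\label{basic}
  \|\cP_*\Psi\|_F\le\|P\Psi\|_F .
\end{equation}
For any matrix $A$, insert $\Psi=A+e+(U-A)$. Since $\|\cP_*e\|_F+\|Pe\|_F\le n\eta$, the triangle inequality gives $\|\cP_*A\|_F-\|PA\|_F\le n\eta+2\|U-A\|_F$. Multiplying by $\|\cP_*A\|_F+\|PA\|_F\le2\|A\|_F$, we get
\[
  \|\cP_*A\|_F^2-\|PA\|_F^2\le2\|A\|_F\,\big(n\eta+2\|U-A\|_F\big).
\]

For (a), take $A=-v\cdot H$. Then $\cP_*A=A$, so wpa1 the left side is at least $bn^2\|v\|^2$ by Assumption~\ref{A1}(iv). The right side is $O_p(n^2)\|v\|(\eta+\|\alpha-\alpha^0\|)$ by Assumption~\ref{A1}(i).

For (b), take $A=\Delta_\theta$. Wpa1 the left side is at least $bn^2\|\theta-\theta^0\|^2$ by Assumption~\ref{A1}(v). The right side is $O_p(n^2)\|\theta-\theta^0\|(\eta+\|\gamma\|)$ by Assumption~\ref{A1}(i). Neither $O_p(n^2)$ factor depends on $\alpha$ or on the fit.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:con}]
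Part (a) of the lemma gives $\tilde\gamma_{\alpha^0}=O_p(\eta)$. By Step~2 and Assumption~\ref{A1}(vi), also $\tilde\gamma_{\widehat\alpha}=O_p(\eta)$. Now (b) gives $\widehat\alpha-\alpha^0=O_p(\eta)$, and (a), applied to the short fit, gives $\widehat\beta-\beta^0=O_p(\eta)$. Assumption~\ref{A1}(iv) implies $h'h\ge bn^2I$ wpa1, so that
\begin{equation}\label{eta}
  \eta=O_p\big(\|h'\varepsilon\|/n^2+\|e\|/n\big).
\end{equation}
This is $o_p(1)$ by Assumption~\ref{A1}(ii) and (iii).
\end{proof}

\subsection{Proof of Limiting Distribution}

The next lemma is deterministic. When $R=0$ we set $\Phi=0$, and the lemma is not needed because $E=\Psi$ and $Q=0$.

\begin{lemma}\label{lem:res}
Let $\Gamma^0$ have rank $R\ge1$ and smallest positive singular value $\sigma=1/\|\Phi\|$. Let $\Psi$ be any matrix with $\psi=\|\Psi\|\le\sigma/4$. Let $\Gamma$ be a best Frobenius norm approximation of rank at most $R$ to $\Gamma^0+\Psi$, and let $E=\Gamma^0+\Psi-\Gamma$. Then, for an absolute constant $C$,
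\[
  \big\|E-\Ml\Psi\Mf+Q(\Psi)\big\|_F\le C\sqrt R\;\psi^3/\sigma^2 .
\]
\end{lemma}

\begin{proof}[\bf Proof]
By the Eckart--Young theorem, $\Gamma'E=0$, $E\Gamma'=0$ and $\|E\|\le\psi$. Hence $D=\Gamma-\Gamma^0=\Psi-E$ has $\|D\|\le2\psi$. Choose orthonormal bases of $\R^J$ and $\R^T$ in which
\[
  \Gamma^0=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix},\qquad
  \Phi=\begin{pmatrix}\Lambda^{-1}&0\\0&0\end{pmatrix},\qquad
  \Gamma=\begin{pmatrix}\Lambda+D_{11}&D_{12}\\D_{21}&D_{22}\end{pmatrix},
\]
with $\Lambda$ diagonal of size $R$. As $\|D_{11}\|\le\sigma/2$, the inverse $N=(\Lambda+D_{11})^{-1}$ exists, and
\[
  \|N\|\le2/\sigma,\qquad \|N-\Lambda^{-1}\|=\|ND_{11}\Lambda^{-1}\|\le4\psi/\sigma^2 .
\]
The first block row of $\Gamma'E=0$ gives $E_{1i}=-N'D_{21}'E_{2i}$ for $i=1,2$. The lower left block of $E\Gamma'=0$ gives $E_{21}=-E_{22}D_{12}'N'$. Since $\Gamma$ has rank at most $R$, its Schur complement vanishes, that is, $D_{22}=D_{21}ND_{12}$. Together these form the exact identity
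\begin{equation}\label{exact}
  \Ml\Psi\Mf-E=\begin{pmatrix}-E_{11}&-E_{12}\\-E_{21}&D_{22}\end{pmatrix}
  =\begin{pmatrix}N'D_{21}'E_{21}&N'D_{21}'E_{22}\\E_{22}D_{12}'N'&D_{21}ND_{12}\end{pmatrix}.
\end{equation}
In the same bases, definition \eqref{defQ} reads
\[
  Q(\Psi)=\begin{pmatrix}0&\Lambda^{-1}\Psi_{21}'\Psi_{22}\\\Psi_{22}\Psi_{12}'\Lambda^{-1}&\Psi_{21}\Lambda^{-1}\Psi_{12}\end{pmatrix}.
\]
Every block on the right of \eqref{exact} has norm at most $8\psi^2/\sigma$. The same bound therefore holds for
\[
  E_{12}=\Psi_{12}-D_{12},\qquad E_{21}=\Psi_{21}-D_{21},\qquad D_{22}=\Psi_{22}-E_{22}.
\]
On the right of \eqref{exact}, replace $E_{21}$, $D_{12}$, $D_{21}$, $E_{22}$, $N$ by $0$, $\Psi_{12}$, $\Psi_{21}$, $\Psi_{22}$, $\Lambda^{-1}$, one factor at a time. The result is $Q(\Psi)$. Each replacement changes a block by a matrix of rank at most $R$ and norm at most $32\psi^3/\sigma^2$.
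\end{proof}

From now on the assumptions of Theorem~\ref{th:main} are in force. Then $J$ and $T$ are of exact order $n$, $\|e\|=O_p(\sqrt n)$ and $\|\Phi\|_F=O(1/n)$. Let $\cF_i$ be generated by all the $\Hs_k$ and by $\varepsilon_1,\ldots,\varepsilon_i$. Since $\vc$ lists earlier markets first, the $i$th row of $h$ is $\cF_{i-1}$-measurable, while $\varepsilon_i$ is independent of $\cF_{i-1}$.

\begin{lemma}\label{lem:score}
The score \eqref{defS} satisfies $S\to_d\mathcal N\big(-\kappa b^{(0)}-\kappa^{-1}b^{(1)}-\kappa b^{(2)},\ \Omega\big)$.
\end{lemma}

\begin{proof}[\bf Proof]
We begin with two observations. First, for an $\cF_0$-measurable matrix $A$, independence gives
\[
  {\rm Var}(\varepsilon'A\varepsilon\mid\cF_0)=\sum_iA_{ii}^2{\rm Var}(\varepsilon_i^2)+\sum_{i<l}(A_{il}+A_{li})^2\Sigma_{ii}\Sigma_{ll}
  \le2\|A\|_F^2\max_i\E\varepsilon_i^4 .
\]
By Chebyshev's inequality,
\begin{equation}\label{quad}
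  \varepsilon'A\varepsilon=\E(\varepsilon'A\varepsilon\mid\cF_0)+O_p(\|A\|_F).
\end{equation}
Second, let $\mathcal L$ be the $T\times T$ matrix with ones just above the diagonal and zeros elsewhere. Then $\Hw_k=\sum_{\tau=1}^{T-1}{\rm diag}(c_{k,1\tau},\ldots,c_{k,J\tau})\,e\,\mathcal L^\tau$. The triangle inequality, in the spectral and in the Frobenius norm, shows that
\begin{equation}\label{weak}
  \|\Hw_k\|\le\frac{\rho\,\|e\|}{1-\rho}=O_p(\sqrt n),\qquad
  \vc\Hw_k=\cC_k\varepsilon\quad\text{with}\quad\|\cC_k\|\le\frac{\rho}{1-\rho},
\end{equation}
where $\cC_k$ is non-random.

The projector $\Pi=I-\Mf\otimes\Ml$ has rank at most $R(J+T)$, so $\|\Pi\cC_k\|_F=O(\sqrt n)$. With $\bar H_k=\Ml\Hs_k\Mf+\Hw_k$ we have
\begin{equation}\label{split}
  nS_k=\langle\bar H_k,e\rangle-\varepsilon'\Pi\cC_k\varepsilon-\langle H_k,Q(e)\rangle .
\end{equation}
We take the three terms in turn.

\medskip\noindent
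\# Part 1: the martingale. Let $\bar h$ have columns $\vc\bar H_k$ and rows $\bar h_i'$. Then $\zeta_i=\bar h_i\varepsilon_i/n$ is a martingale difference array for $\cF_i$. By Assumptions~\ref{A2} and \ref{A4}(ii), the entries of $P_{\lambda^0}$ and $P_{f^0}$ are uniformly $O(1/n)$, so $\Ml$ and $\Mf$ have bounded absolute row sums. Minkowski's inequality then bounds $\E\|\bar h_i\|^4$ uniformly, and $\sum_i\E\|\zeta_i\|^4=O(n^{-2})$.

The conditional variances sum to $\bar h'\Sigma\bar h/n^2$. Column $k$ of $\bar h-h^{\lambda f}$ is $\Pi\cC_k\varepsilon$, whose expected squared norm is $O(n)$. As $\|h^{\lambda f}\|=O_p(n)$, the sum equals $\Omega_{JT}+o_p(1)$. Hence $\bar h'\varepsilon/n\to_d\mathcal N(0,\Omega)$.

\medskip\noindent
\# Part 2: the bias from predetermined regressors. By \eqref{quad}, $\varepsilon'\Pi\cC_k\varepsilon$ is within $O_p(\sqrt n)$ of its mean. Since $\Pi=P_{f^0}\otimes I+I\otimes P_{\lambda^0}-P_{f^0}\otimes P_{\lambda^0}$, that mean is
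\[
  \E\langle\Hw_kP_{f^0},e\rangle+\E\langle P_{\lambda^0}\Hw_k,e\rangle-\Tr\big[(P_{f^0}\otimes P_{\lambda^0})\cC_k\Sigma\big].
\]
The first term equals $\Tr[P_{f^0}\E(H_k'e)]$. The second is zero, because column $t$ of $\Hw_k$ is independent of column $t$ of $e$. The third is bounded in absolute value by $R^2\|\cC_k\|\|\Sigma\|=O(1)$. As $J/n\to\kappa$, we obtain $\varepsilon'\Pi\cC_k\varepsilon/n\to_p\kappa b^{(0)}_k$.

\medskip\noindent
\# Part 3: the biases from heteroscedasticity. The matrix $Q(e)$ has rank at most $3R$ and norm at most $3\|e\|^2\|\Phi\|=O_p(1)$. Thus $\langle\Hw_k,Q(e)\rangle=O_p(\sqrt n)$ by \eqref{weak}. What remains is
\[
  \langle\Hs_k,Q(e)\rangle=\Tr(e\Mf e'A_1)+\Tr(e'\Ml eA_2)+\Tr(e'A_3e'\Phi),
\]
where $A_1=\Ml\Hs_k\Phi'$, $A_2=\Mf(\Hs_k)'\Phi$ and $A_3=\Ml\Hs_k\Mf$. These matrices are $\cF_0$-measurable. The first two have rank at most $R$ and norm $O_p(1)$, and $\|A_3\|_F=O_p(n)$. The three traces are quadratic forms in $\varepsilon$ whose coefficient matrices have Frobenius norms
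\[
  \|\Mf\|_F\|A_1\|_F,\qquad\|\Ml\|_F\|A_2\|_F,\qquad\|A_3\|_F\|\Phi\|_F .
\]
Each norm is $O_p(\sqrt n)$, so by \eqref{quad} each trace is within $O_p(\sqrt n)$ of its conditional mean.

The conditional mean of the third trace is $\sum_{j,t}\E(e_{jt}^2)A_{3,jt}\Phi_{jt}$, which is $O_p(1)$ by the Cauchy--Schwarz inequality. For the first two, note that $\E(eP_{f^0}e')$ and $\E(e'P_{\lambda^0}e)$ are diagonal, with entries between $0$ and $R\|\Sigma\|$. It follows that
\[
  \langle H_k,Q(e)\rangle=\Tr[\E(ee')A_1]+\Tr[\E(e'e)A_2]+O_p(\sqrt n).
\]
Finally, $\E(ee')$ and $\E(e'e)$ have norm $O(n)$. By \eqref{weak}, replacing $\Hs_k$ by $H_k$ in $A_1$ and $A_2$ therefore changes the right side by $O_p(\sqrt n)$. Since $T/n\to\kappa^{-1}$ and $J/n\to\kappa$, we get $\langle H_k,Q(e)\rangle/n\to_p\kappa^{-1}b^{(1)}_k+\kappa b^{(2)}_k$. Inserting the three limits in \eqref{split} proves the lemma.
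\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
\# Part 1: preliminaries. The vector $h'\varepsilon$ is a sum of $n^2$ martingale differences with bounded variances, so it is $O_p(n)$. By \eqref{eta} and Theorem~\ref{th:con}, both $\eta$ and $\widehat\theta-\theta^0$ are $O_p(n^{-1/2})$.

Next, $V_{JT}\ge bI$ wpa1. Indeed, given $v$, apply Assumption~\ref{A1}(iv) with $\lambda=(v\cdot H)f^0$. For this choice $M_{(\lambda,\lambda^0)}(v\cdot H)=M_{(\lambda,\lambda^0)}\Ml(v\cdot H)\Mf$, and the squared Frobenius norm of this matrix is at most $n^2v'V_{JT}v$.

Define the linear moment function
\[
  m(\theta)=m(\alpha,\beta)=S-n\,G_{JT}'(\theta-\theta^0),
\]
and let $m_x$ denote its first $K$ entries. The last $K$ columns of $G_{JT}'$ are the first $K$ columns of $V_{JT}$, so
\begin{equation}\label{shift}
  m(\alpha,\beta)=m(\alpha,\beta^0)-nV_{JT}\begin{pmatrix}\beta-\beta^0\\0\end{pmatrix}.
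\end{equation}
In particular, $\Xi\,m(\alpha,\beta)$ does not depend on $\beta$.

\medskip\noindent
\# Part 2: the normal equations. Consider a long or short fit at a random $\alpha\in\cB_\alpha$ with $\alpha-\alpha^0=O_p(n^{-1/2})$, in the notation \eqref{defU}. By Lemma~\ref{lem:rate}(a) and Assumption~\ref{A1}(i), $\|U\|_F$ and $\|\Psi\|$ are $O_p(\sqrt n)$. The matrix $\lambda f'$ is a best approximation of rank at most $R$ to $\Gamma^0+\Psi$, and $1/\sigma=O(1/n)$. So Lemma~\ref{lem:res} applies wpa1, with remainder $O_p(n^{-1/2})$. From \eqref{defQ} we also have
\[
  \|Q(\Psi)-Q(e)\|_F\le3\|\Phi\|_F\,(\|\Psi\|+\|e\|)\,\|U\|=O_p(n^{-1/2})\|U\|_F .
\]
Hence, with the remainder measured in the Frobenius norm,
\[
  E=\Ml e\Mf-Q(e)+\Ml U\Mf+o_p(1+\|U\|_F).
\]
By Assumption~\ref{A4}(i), $\vc U=-g(\alpha-\alpha^0)-hv+o_p(n\|\alpha-\alpha^0\|)$. Taking inner products with the $H_k/n$ gives
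\begin{equation}\label{normal}
  \frac1n\,h'\vc E=m(\alpha,\beta^0)-nV_{JT}v+o_p\big(1+n\|\alpha-\alpha^0\|+n\|v\|\big).
\end{equation}

For a long fit the left side is zero. Since $V_{JT}\ge bI$ wpa1 and $S=O_p(1)$, we first get $nv=O_p(1+n\|\alpha-\alpha^0\|)$. Multiplying \eqref{normal} by $\Xi$ then gives, for any $\beta$,
\begin{equation}\label{long}
  n\tilde\gamma_\alpha=\Xi\,m(\alpha,\beta)+o_p(1+n\|\alpha-\alpha^0\|).
\end{equation}
For the short fit at $\widehat\alpha$, the first $K$ entries on the left of \eqref{normal} are zero. By \eqref{shift},
\begin{equation}\label{short}
  m_x(\widehat\theta)=o_p(1+n\|\widehat\theta-\theta^0\|).
\end{equation}

\medskip\noindent
\# Part 3: comparison with linear GMM. By \eqref{defW}, the quadratic function $q=m'\cW_{JT}m$ can be written as
\[
  q=m_x'V_{xx}^{-1}m_x+(\Xi m)'W_{JT}(\Xi m).
\]
Wpa1 it has a unique minimizer $\theta^*$ over $\R^{L+K}$, with components $\alpha^*$ and $\beta^*$, given by
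\begin{equation}\label{gmm}
  n(\theta^*-\theta^0)=(G_{JT}\cW_{JT}G_{JT}')^{-1}G_{JT}\cW_{JT}\,S=O_p(1).
\end{equation}
As $\alpha^0$ is an interior point, $\alpha^*\in\cB_\alpha$ wpa1. Put $d=n\|\widehat\theta-\theta^*\|$. Then $m(\theta^*)=O_p(1)$, while $m(\widehat\theta)$ and $n(\widehat\theta-\theta^0)$ are $O_p(1+d)$. Therefore
\begin{align*}
  q(\widehat\theta)&=n^2\,\tilde\gamma_{\widehat\alpha}'W_{JT}\tilde\gamma_{\widehat\alpha}+o_p(1+d^2)&&\text{by \eqref{short}, and \eqref{long} at $\widehat\alpha$,}\\
  &\le n^2\,\tilde\gamma_{\alpha^*}'W_{JT}\tilde\gamma_{\alpha^*}+o_p(1+d^2)&&\text{by Step 2,}\\
  &\le q(\theta^*)+o_p(1+d^2)&&\text{by \eqref{long} at $\alpha^*$.}
\end{align*}
On the other hand, by Assumption~\ref{A3} there is a constant $c>0$ such that wpa1
\[
  q(\widehat\theta)-q(\theta^*)=n^2(\widehat\theta-\theta^*)'G_{JT}\cW_{JT}G_{JT}'(\widehat\theta-\theta^*)\ge c\,d^2 .
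\]
Thus $d^2=o_p(1+d^2)$, which forces $d=o_p(1)$. By \eqref{gmm},
\[
  \sqrt{JT}\,(\widehat\theta-\theta^0)=(G\cW G')^{-1}G\cW\,S+o_p(1),
\]
and the theorem follows from Lemma~\ref{lem:score}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bai} Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica}, 77(4):1229--1279.

\bibitem{BLP} Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. \emph{Econometrica}, 63(4):841--890.

\bibitem{CH} Chernozhukov, V. and Hansen, C. (2006). Instrumental quantile regression inference for structural and treatment effect models. \emph{Journal of Econometrics}, 132(2):491--525.

\bibitem{EY} Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1(3):211--218.

\bibitem{GK} Gong, Z. and Kim, M.~S. (2026). Bootstrap inference for interactive fixed effects models under heteroskedasticity and serial dependence. arXiv:2612.35935.

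\bibitem{HH} Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{Kato} Kato, T. (1980). \emph{Perturbation Theory for Linear Operators}. Springer.

\bibitem{Mirsky} Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11(1):50--59.

\bibitem{MSW} Moon, H.~R., Shum, M., and Weidner, M. (2018). Estimation of random coefficients logit demand models with interactive fixed effects. \emph{Journal of Econometrics}, 206(2):613--644. Numbering refers to the working paper version, arXiv:2605.00602.

\bibitem{MW15} Moon, H.~R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica}, 83(4):1543--1579. arXiv:2605.00614.

\bibitem{MW17} Moon, H.~R. and Weidner, M. (2017). Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory}, 33(1):158--195.

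\bibitem{PP} Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica}, 57(5):1027--1057.

\bibitem{Stewart} Stewart, G.~W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Review}, 15(4):727--764.

\bibitem{VCR} Vu, T., Chunikhina, E., and Raich, R. (2021). Perturbation expansions and error bounds for the truncated singular value decomposition. \emph{Linear Algebra and its Applications}, 627:94--139. arXiv:2009.07542.

\end{thebibliography}

\end{document}
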